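# How to learn one bit of a qubit's frequency per ideal measurement, or on the value of a single control pulse

Claude

*Autonomous unpublished manuscript*

**Abstract.** No strategy can estimate a frequency, uniform on $(0,1)$, from $N$ two-outcome measurements with mean squared error below $4^{-N}/12$. We ask how much control a single qubit needs to reach this limit, assuming perfect readout and ideal instantaneous pulses. In the absence of dephasing, one pulse during each evolution gives error $O(N4^{-N})$, and $N+O(\log^2N)$ pulses in total come within any fixed factor $1+\delta$ of the limit. Without pulses the error is $\Omega(2^{-N}/N^3)$, even if probes prepared in $|+\rangle$ are stored and measured jointly. For a finite dephasing time $T_2$ and a budget on the total time, we determine the optimal error up to powers of $N$, both without pulses (the measurement axis being adjustable) and with arbitrarily many. The floor of order $1/(NT_2^2)$ is reached at a sharp threshold: $2\log_2T_2$ measurements in the first case and $\log_2T_2$ in the second.

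---

*Introduction.* When measurements are expensive, a frequency estimation strategy should be judged by how fast its mean squared error, or risk, falls with their number $N$. Adaptive strategies were observed to give exponential decay [1]. Ferrie, Granade and Cory [2] obtained the rate $(1-e^{-1})^N\approx2^{-0.66N}$ within a Gaussian approximation. They noted that one bit per measurement would give $4^{-N}$, a rate they attributed to phase estimation with quantum resources outside their model. They also showed that dephasing imposes a floor of order $1/(NT_2^2)$, and simulated the approach to it. Two questions remain: which resources does $4^{-N}$ require, and how many measurements does it take to reach the floor?

The difficulty lies in rare, large errors. Iterative phase estimation [3, 4] finds $m$ bits from $O(m)$, or even $m+O(1)$, measurements at a fixed failure probability [5, 6]. However, the textbook algorithm has mean squared error of order only $2^{-N}$ [7]. Repeating each measurement repairs the scaling with time, but multiplies $N$ [7, 8]. The order $4^{-N}$ is known to be attainable with entangled probes [9], which can be generated with two qubits kept coherent through the protocol [10]. Pulse sequences [11] have also been used to sharpen individual bits [12] and to increase sensitivity [13].

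Our main result is that, without noise, one qubit and one pulse per experiment attain the rate $4^{-N}$. No ancilla, quantum memory or repetition is used. The pulse squares the best attainable risk, up to powers of $N$. We also locate the crossover to the $T_2$ floor, both without pulses and with unrestricted pulses.

The construction borrows from wavelet theory. The likelihood of our experiment is the squared response of Daubechies' four-tap filter [14], and the pulse sequence is its lattice factorization [15]. Our recursion for the risk is the transfer-operator calculation used for the Sobolev regularity of wavelets [16].

We first fix the model and state the lower bounds, then give strategies that meet them, and finally treat dephasing. Longer derivations are in the appendices.

*Problem statement.* A qubit evolves under $H=\omega\sigma_z/2$, with $\omega$ uniform on $(0,1)$. An *experiment with $k$ pulses* prepares a pure state, lets it evolve for $k+1$ periods, and measures it along some axis, with outcome $d\in\{0,1\}$. Consecutive periods are separated by an instantaneous unitary that does not depend on $\omega$. Preparation and readout are not counted as pulses.

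We call the case $k=0$ a *Ramsey experiment*. It includes the likelihoods
$$\Pr(0|\omega)=\tfrac12\left[1+e^{-t/T_2}\cos(\omega t-\phi)\right],$$
and the model of [2] is the special case $\phi=0$.

Readout is perfect throughout. Dephasing consists of $\sigma_z$ errors arriving at rate $1/(2T_2)$ during the evolution. It therefore changes the outcome probabilities of an experiment of duration $t$ by at most $t/(2T_2)$.

A *strategy* performs at most $N$ experiments, chosen using earlier outcomes and random numbers, and returns an estimate $\hat\omega$. Its total evolution time never exceeds $T$. We allow $1\le T,T_2\le\infty$. The risk and the Bayes risk are
$$R(\omega)=\mathbb E[(\hat\omega-\omega)^2\mid\omega],\qquad r=\int_0^1R(\omega)\,d\omega .$$

*Mean squared error lower bounds.* For lower bounds we may fix the random numbers. The estimate then takes at most $2^N$ values. The best quantizer of a uniform variable has equal cells, so
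$$r\ge 4^{-N}/12. \tag{1}$$
Two further bounds are derived in Appendix A.

**Theorem 1.** (a) *Every strategy of Ramsey experiments satisfies*
$$r\ge\frac{2^{-N}}{1536\,N^3}. \tag{2}$$
*This remains true if each of $N$ probes is prepared in $|+\rangle$, evolves freely for a time chosen from earlier outcomes, and is then passed to a finite-dimensional quantum processor that may store probes and measure them jointly.*

(b) *Every single-qubit strategy, with any number of pulses, satisfies*
$$r\ge\frac1{2\min(T^2,\,NT_2^2/4)+8\pi^2}. \tag{3}$$

Part (a) covers standard phase estimation with any choice of times, repetitions and decoding circuit. None of these variants attains $4^{-N}$.

*Reading the bits in reverse.* Our strategies use the feedback rule of Griffiths and Niu [4] with a more general likelihood. Let $p_0,\dots,p_{n-1}$ be $2\pi$-periodic functions with values in $[0,1]$ such that
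$$p_j(\theta)+p_j(\theta+\pi)=1. \tag{4}$$
Fix a base time $\tau$ and draw $\psi_n$ uniformly from $[0,2\pi)$. For $j=n-1,\dots,0$, perform an experiment with
$$\Pr(0|\omega)=p_j\!\left(2^j\tau\omega-\psi_{j+1}/2\right),$$
and set $\psi_j=\psi_{j+1}/2+\pi d$. We call this a *cascade*.

Let $X_j\in(-\pi,\pi]$ be the residual $2^j\tau\omega-\psi_j$ modulo $2\pi$. Then $X_n$ is uniform and $2X_j\equiv X_{j+1}$. By (4), given the past, $X_j$ equals each of the two solutions $y$ of $2y\equiv X_{j+1}$ with probability $p_j(y)$. The residuals thus form a Markov chain whose law does not depend on $\omega$.

Write
$$g(x)=1-\cos x,\qquad A_j=\mathbb E\,g(X_j),\qquad B_j=\mathbb E\,g(X_j)^2,$$
with expectations taken at fixed $\omega$. Put $S=2p_j-1$. Given $X_{j+1}=x$, we have
$$\mathbb E\cos X_j=S(x/2)\cos(x/2),\qquad \cos^2X_j=1-g(x)/2. \tag{5}$$

For $\tau=\pi$, we reduce $\psi_0$ to $(-\pi,\pi]$ and take $\hat\omega=|\psi_0|/\pi$. The triangle inequality on the circle and the bound $x^2\le\pi^2g(x)/2$ give
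$$|\hat\omega-\omega|\le|X_0|/\pi,\qquad R(\omega)\le A_0/2. \tag{6}$$

*Examples.* Take $T_2=\infty$ for the moment. Ramsey experiments have $S(\theta)=\cos\theta$, so (5) gives $A_j=A_{j+1}/2$. Hence $R(\omega)\le2^{-N-1}$, and the exponent in (2) is exact.

Now add one pulse. Let $Q$ be the rotation of the Bloch sphere by $120^\circ$ about the $y$ axis.

> Prepare $|+\rangle$, evolve for time $t$, apply $Q$, evolve for time $2t$, and measure along $Q\hat x$.

With $\theta=\omega t$, the Bloch vector just after the pulse is $(-\frac12\cos\theta,\ \sin\theta,\ -\frac{\sqrt3}2\cos\theta)$. Rotating it by $2\theta$ about $z$ and projecting on $Q\hat x=(-\frac12,0,-\frac{\sqrt3}2)$ gives
$$S(\theta)=\tfrac14\cos\theta\cos2\theta+\tfrac12\sin\theta\sin2\theta+\tfrac34\cos\theta=\tfrac12\left(3\cos\theta-\cos^3\theta\right). \tag{7}$$
This likelihood satisfies (4). An offset $\theta\mapsto\theta-\phi$ needs only $z$ rotations by $-\phi$ and $-2\phi$ on either side of $Q$, which are absorbed into the pulse. The initial state and the measurement axis never change.

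Equation (7) says that $\Pr(0)=3q^2-2q^3$ with $q=\cos^2(\theta/2)$. The single measurement therefore behaves like the majority of three Ramsey measurements.

**Theorem 2.** *The cascade of $N$ one-pulse experiments with $\tau=\pi$ takes total time less than $3\pi2^N$. For every $\omega\in(0,1)$,*
$$R(\omega)\le\frac{3N+4}{8}\,4^{-N}+\frac{6\pi}{T_2}. \tag{8}$$

*Proof.* First let $T_2=\infty$. Given $X_{j+1}=x$, and writing $g=g(x)$, equations (5) and (7) give
$$\mathbb E\cos X_j=\tfrac12\left[3(1-g/2)-(1-g/2)^2\right]=1-g/4-g^2/8 .$$
Expanding $(1-\cos X_j)^2$ and using (5) again, we obtain the closed system
$$A_j=\tfrac14A_{j+1}+\tfrac18B_{j+1},\qquad B_j=\tfrac14B_{j+1}.$$
Its solution is
$$A_0=4^{-j}\left(A_j+\tfrac j2B_j\right),\qquad B_0=4^{-j}B_j. \tag{9}$$
Since $A_N=1$ and $B_N=3/2$, we have exactly $A_0=(1+3N/4)4^{-N}$.

Dephasing changes the outcome probabilities at level $j$ by at most $\nu_j=3\pi2^j/(2T_2)$. This adds at most $2\nu_j$ to the recursion for $A_j$ and $4\nu_j$ to that for $B_j$. By (9), $A_0$ increases by at most
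$$\sum_{j\ge0}4^{-j}(2+2j)\nu_j=12\pi/T_2.$$
Now apply (6). ∎

*Achieving the lower bound.* The factor $N$ in (8) comes from the fourth-moment term $B$. Sharpening only the first $O(\log N)$ experiments removes it and gives the optimal constant (Appendix B).

**Theorem 3.** *Let $T_2=\infty$ and $\delta>0$. For all large $N$ there is a strategy with $N$ measurements, $N+O_\delta(\log^2N)$ pulses in total, and total time $O_\delta(2^N)$, such that*
$$R(\omega)\le(1+\delta)\,4^{-N}/12\qquad\text{for every }\omega\in(0,1).$$

This strategy also has Heisenberg scaling in its total time, which is optimal up to a constant by (3).

*Generalization to finite $T_2$.* Let $r_{\rm Ramsey}$ be the infimum of the Bayes risk over strategies of Ramsey experiments, for given $N$, $T$ and $T_2$. Let $r_{\rm pulsed}$ be the infimum when any number of pulses is allowed.

**Theorem 4.** *There are absolute constants $c,C>0$ such that, for all $N\ge1$ and $T,T_2\ge1$,*
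$$\frac c{N^3}\le\frac{r_{\rm Ramsey}}{\max(2^{-N},T^{-2},T_2^{-2})}\le CN^4,\qquad \frac cN\le\frac{r_{\rm pulsed}}{\max(4^{-N},T^{-2},T_2^{-2})}\le CN^{10}.$$

A single Ramsey cascade does not achieve this, since its risk $2^{-N}$ needs evolution times of order $2^N$. We instead run two cascades of half the length and let one further measurement choose between them.

*Proof.* The lower bounds are (1)–(3), and the pulsed upper bound is proved in Appendix C. For the Ramsey upper bound, take the largest $n$ with
$$2n+1\le N,\qquad 3\pi2^n\le T,\qquad 2^n\le T_2.$$
If there is no such $n\ge1$, the claim follows from $r\le1$.

Consider a Ramsey cascade with $n$ levels and $\tau=\pi$. Its dephased likelihoods still satisfy (4), and (5) gives $A_j\le A_{j+1}/2+\pi2^j/T_2$. Hence
$$2^{-j}A_j\le(1+\pi n)2^{-n}.$$
If $|X_0|>\pi2^{-n}$, then some $j<n$ has $2^j|X_0|\in(\pi/2,\pi]$, and so $g(X_j)\ge1$. Therefore
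$$|X_0|/\pi\le2^{-n}+\sum_{j<n}2^{-j}g(X_j).$$
By (6), the mean *absolute* error is $O(n^22^{-n})$ for every $\omega$.

Run this cascade twice independently, obtaining $\omega_1,\omega_2$ with absolute errors $e_1,e_2$. Put $e=\min(e_1,e_2)$ and $\Delta=|\omega_1-\omega_2|$. If $\Delta\le2^{-n}$, return $\omega_1$, whose error is at most $e+2^{-n}$.

Otherwise perform a Ramsey experiment with $t=\pi/\Delta$ and $\phi=\omega_1t$. Return $\omega_1$ on outcome $0$ and $\omega_2$ on outcome $1$. The worse candidate has error at most $e+\Delta$, and it is chosen with probability at most $\sin^2(et/2)+t/(2T_2)$. The conditional mean squared error is thus at most
$$2e^2+2\Delta^2\left[\left(\frac{\pi e}{2\Delta}\right)^2+\frac{\pi}{2\Delta T_2}\right]\le7e_1e_2+\frac{\pi(e_1+e_2)}{T_2}.$$
The two runs are independent given $\omega$, so $R(\omega)=O(n^44^{-n})$. The strategy uses at most $2n+1$ measurements and time $3\pi2^n$. ∎

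Slightly beyond the crossover, the powers of $N$ can be removed (Appendix D).

**Theorem 5.** *Let $T=\infty$, fix $\kappa>0$, and let $T_2\to\infty$ with $N=\lceil\kappa\log_2T_2\rceil$. Then, with constants depending on $\kappa$,*
$$r_{\rm Ramsey}=\begin{cases}T_2^{-\kappa+o(1)},&\kappa\le2,\\ \Theta\!\left(1/(NT_2^2)\right),&\kappa>2,\end{cases}\qquad r_{\rm pulsed}=\begin{cases}T_2^{-2\kappa+o(1)},&\kappa\le1,\\ \Theta\!\left(1/(NT_2^2)\right),&\kappa>1.\end{cases}$$

*Summary and conclusions.* A noiseless qubit can deliver one bit of its frequency per measurement in the mean squared sense. One pulse per experiment suffices for this, whereas no processing of freely evolved $|+\rangle$ probes does. Under dephasing, pulses change the floor by at most a constant factor, but unrestricted pulses halve the number of measurements needed to reach it.

Three cases are not settled here. Our Ramsey upper bounds use an adjustable phase, so we do not determine the optimal exponent for the fixed basis of [2]. We do not treat imperfect readout. Finally, Appendix C uses exponentially many pulses, and we do not know the best risk with one pulse per experiment in the range $2^N\ll T_2\ll4^N$.

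## Appendix A: Derivation of the Lower Bounds

**Proof of Theorem 1(a).** In a Ramsey experiment, outcome $d$ has probability
$$a_d+b_d\cos\omega t+c_d\sin\omega t,\qquad a_d\ge\sqrt{b_d^2+c_d^2}.$$
The POVM with elements $a_dI+b_d\sigma_x+c_d\sigma_y$, applied to an evolved $|+\rangle$ probe, reproduces these probabilities. It therefore suffices to treat the processor model. Dephasing commutes with the evolution and can be included in the processor.

Let $y$ run over complete records of outcomes and Kraus indices, with estimates $\hat\omega_y\in[0,1]$. Up to a phase, an evolved probe is $(|0\rangle+e^{i\omega t}|1\rangle)/\sqrt2$. Record $y$ thus has probability $\|f_y(\omega)\|^2$, where the vector $f_y(z)$ is a finite combination of functions $e^{izs}$ with $s\ge0$.

For complex $z$, adjoining a probe multiplies the squared norm by $(1+|e^{izt}|^2)/2\ge1/2$. Each operation of the processor preserves the sum of squared norms over its branches. Hence
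$$\sum_y\|f_y(z)\|^2\ge2^{-N}.$$

Define
$$F(z)=\bigoplus_y\frac{z-\hat\omega_y}{z+i}\,f_y(z),$$
which is bounded and analytic on the closed upper half-plane. On the real line $\|F\|^2\le2$, and on $(0,1)$ we have $\|F(\omega)\|^2\le R(\omega)$. At $z_0=\frac12+\frac i{4N}$,
$$\|F(z_0)\|^2\ge2^{-N}/(32N^2).$$

A bounded analytic function $\Phi$ on the upper half-plane satisfies $\log|\Phi(z_0)|\le\int\log|\Phi|\,dP$, where $P$ is the Poisson measure of $z_0$ [17]. This is the inequality behind the lower bound in Szegő's prediction theorem. Applied to $\Phi(z)=\langle F(z_0),F(z)\rangle/\|F(z_0)\|$, it gives
$$\log\|F(z_0)\|^2\le\int\log\|F\|^2\,dP .$$

The density of $P$ is at most $4N/\pi$. Its mass outside $(0,1)$ is
$$\epsilon=\tfrac2\pi\arctan\tfrac1{2N}\le\tfrac1{3N}.$$
Jensen's inequality on $(0,1)$ now yields
$$\frac{2^{-N}}{32N^2}\le2^\epsilon\left(\frac{4Nr}{\pi(1-\epsilon)}\right)^{1-\epsilon}\le2\,(2Nr)^{1-\epsilon}.$$
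Put $u=2^{-N}/(64N^2)$. We have $1/(1-\epsilon)\le1+1/(2N)$ and $u^{1/(2N)}=2^{-1/2}(8N)^{-1/N}\ge1/12$. Thus $2Nr\ge u/12$, which is (2). ∎

**Proof of Theorem 1(b).** Let $\mathbf b$ be the Bloch vector and $\mathbf s=\partial_\omega\mathbf b$. Let $\perp$ denote the component in the $xy$ plane. During free evolution,
$$\dot{\mathbf b}=\omega\hat z\times\mathbf b-\mathbf b_\perp/T_2,\qquad \dot{\mathbf s}=\omega\hat z\times\mathbf s+\hat z\times\mathbf b-\mathbf s_\perp/T_2 .$$
For finite $T_2$ it follows that
$$\frac d{dt}\left(|\mathbf s|^2+\frac{T_2^2}4|\mathbf b|^2\right)\le2|\mathbf s_\perp||\mathbf b_\perp|-\frac2{T_2}|\mathbf s_\perp|^2-\frac{T_2}2|\mathbf b_\perp|^2\le0 .$$
Pulses preserve both norms, and initially $\mathbf s=0$ and $|\mathbf b|=1$. Hence $|\mathbf s|^2\le T_2^2(1-|\mathbf b|^2)/4$ at all times. A measurement along $\mathbf n$ has Fisher information
$$\frac{(\mathbf n\cdot\mathbf s)^2}{1-(\mathbf n\cdot\mathbf b)^2}\le\frac{T_2^2}{4}.$$

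The Fisher information is also at most $t^2$ for an experiment of duration $t$. Without dephasing, this follows from $|\mathbf b|=1$, $\mathbf s\perp\mathbf b$ and $|\mathbf s|\le t$. With dephasing, the experiment is an $\omega$-independent mixture of noiseless pulse sequences, and Fisher information is convex.

By the chain rule, the whole strategy has Fisher information at most $\mathcal I=\min(T^2,NT_2^2/4)$. The van Trees inequality [18] bounds the Bayes risk below by $1/(\mathcal I+\int\rho'^2/\rho)$, for a smooth prior density $\rho$ vanishing at the endpoints. Take $\rho=2\sin^2\pi\omega$. Then $\int\rho'^2/\rho=4\pi^2$ and $\rho\le2$, which gives (3). ∎

## Appendix B: Pulse Sequences and the Constant $1/12$

We use a known factorization [15, 19], whose short proof we include.

**Lemma.** *A trigonometric polynomial $p(\theta)$ of degree $k\ge1$ with values in $[0,1]$ is, for $\theta=\omega t$, the noiseless likelihood of an experiment with $k-1$ pulses and duration $kt$.*

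*Proof.* Put $z=e^{i\theta}$. By the Fejér–Riesz theorem, $p=|f|^2$ and $1-p=|h|^2$ for polynomials $f,h$ in $z$ of degree at most $k$. The vector $v=(f,h)=\sum_jv_jz^j$ has unit norm on the circle, so $\langle v_0,v_k\rangle=0$.

Choose a unitary $U$ taking $v_0$ to a multiple of $|0\rangle$ and $v_k$ to a multiple of $|1\rangle$. Then $Uv=\mathrm{diag}(1,z)\,v'$, where $v'$ has unit norm and degree at most $k-1$. Up to a phase, $\mathrm{diag}(1,z)$ is one period of free evolution. Repeating this step $k$ times gives the experiment, with the outermost unitary absorbed in the measurement. ∎

For odd $k$, let $M_k(q)$ be the probability that a binomial variable with parameters $k,q$ exceeds $k/2$. It is a polynomial of degree $k$, and $M_k(q)+M_k(1-q)=1$. Hoeffding's inequality gives
$$1-M_k(q)\le e^{-2k(q-1/2)^2}\qquad(q\ge1/2). \tag{10}$$

**Proof of Theorem 3.** Fix $w\in(0,\pi/6)$ and $\epsilon,\beta\in(0,1)$. Let $m=\lceil\log_2N\rceil$ and $\tau=2\pi(1-\beta)$.

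In the $i$th experiment of the cascade, for $i\le m$, use the likelihood $M_{k_i}(\cos^2(\theta/2))$. Here $k_i=O_{w,\epsilon}(i)$ is odd and satisfies
$$e^{-k_i\sin^2w/2}\le\epsilon\,32^{-i}.$$
Use (7) in the remaining $N-m$ experiments. All these likelihoods satisfy (4). The number of pulses is $N+O(m^2)$, and the total time is at most $\tau\sum_ik_i2^{N-i}+3\tau2^N=O(2^N)$.

Let $Y_i=|X_{N-i}|$. Then $Y_0$ is uniform on $[0,\pi]$, and $Y_i$ is either $Y_{i-1}/2$ or $\pi-Y_{i-1}/2$. Call step $i\le m$ *bad* if $Y_i>\pi/2+w$. This requires taking the second value when $Y_{i-1}/2<\pi/2-w$. By (10), it has probability at most $\epsilon32^{-i}$.

If two consecutive steps are not bad, the second one halves $Y$, because the alternative is at least $3\pi/4-w/2>\pi/2+w$. If the first step is not bad, then $Y_1\le Y_0/2+2w$. Consequently:

- if no step is bad, then $Y_m\le2^{-m}(Y_0+4w)$;
- if the last bad step is $i$, then $Y_m\le2\pi\,2^{i-m}$.

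Summing over these cases gives
$$4^m\,\mathbb EY_m^2\le V:=(\pi/\sqrt3+4w)^2+6\epsilon,\qquad16^m\,\mathbb EY_m^4=O(1).$$
Use $g(x)\le x^2/2$ and apply (9) with $j=N-m$. Since $4^{-m}\le N^{-2}$,
$$A_0\le4^{-N}\left(V/2+O(1/N)\right),\qquad B_0=O(4^{-N}/N^2).$$

Choose $\hat\omega\in[0,1]$ so that $\tau\hat\omega$ is nearest to $\psi_0$ on the circle. The arc $[0,\tau]$ leaves a gap of length $2\pi\beta$. Thus $|\hat\omega-\omega|\le|X_0|/\tau$ when $|X_0|<\pi\beta$, and the error is at most $1$ otherwise. Since $x^2\le2g(x)+O(g(x)^2)$ on $[-\pi,\pi]$,
$$R(\omega)\le\frac{2A_0}{\tau^2}+O_\beta(B_0)\le4^{-N}\left(\frac V{\tau^2}+o(1)\right).$$
As $w,\epsilon,\beta\to0$, the ratio $V/\tau^2$ tends to $1/12$. ∎

## Appendix C: Dephasing with Unrestricted Pulses

Put $\Lambda=\min(2^N,T,T_2)$. We prove $r_{\rm pulsed}=O(N^{10}/\Lambda^2)$. The strategy checks its answers and repeats failed steps, as in noisy binary search [20]. Short experiments are so reliable that $O(\log N)$ checks suffice.

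**Interval questions.** Let $J\subset[-1,2]$ be an interval and $0<\delta\le1$. A Fejér mean of order $O(1/\delta)$ of the $2\pi$-periodic indicator of $J$ takes values in $[0,1]$. It is within $1/4$ of the indicator at every $\omega\in(0,1)$ at distance at least $\delta$ from the endpoints of $J$. Composing with $M_k$, for some $k=O(N)$, reduces this error to $2^{-N}$.

By the Lemma, we can therefore ask whether $\omega\in J$ in time $O(N/\delta)$. Call the answer a *fault* if it is wrong although $\omega$ is at least $\delta$ from the endpoints. Including dephasing, a fault has conditional probability $O(N/(\delta\Lambda))$.

**The strategy.** Let $n$ be the largest integer with $2^n\le\Lambda/(C_1N^5)$, where $C_1$ is a large constant. If $n<1$, the claim is trivial.

We keep an interval $I$ and a level $a$, initially $[0,1]$ and $0$. The stage starting at level $a$ has parameters
$$D=n-a,\qquad\ell=\lceil D/4\rceil,\qquad D'=D-\ell,\qquad\delta=2^{-a-\ell}/N.$$
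Write $J^\delta$ for the $\delta$-neighborhood of $J$. An *attempt* at this stage has three steps.

1. Start with $J=I$. Repeat $\ell$ times: ask whether $\omega$ is left of the midpoint of $J$, and keep the indicated half, extended by $\delta$ across the midpoint.
2. Ask twice whether $\omega\in J^\delta$.
3. If both answers are yes, *accept*: replace $I$ by $I\cap J^{2\delta}$ and $a$ by $a+\ell$. Otherwise *reject* and attempt the stage again.

Stop when $a=n$ or the next attempt would exceed $N$ measurements, and return a point of $I$.

There are $s\le1+\log_{4/3}n$ stages, so $n+2s\le N$. The total time is $O(N^32^n)$, which is at most $T$ for large $C_1$. An acceptance gives a new interval of length at most $2^{-\ell}|I|+6\delta$. It therefore increases $2^a|I|$ by at most $6/N$, and $|I|\le7\cdot2^{-a}$ throughout.

**The risk.** For large $C_1$, each question of a stage has fault probability at most
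$$\nu=2^{-D'}/(512N^3).$$
Suppose $\omega\in I$ when an attempt begins. Accepting an interval that misses $\omega$ requires a fault in step 1 and two faults in step 2. There are at most $N$ attempts, so $\omega$ is first lost in this stage with probability at most $N^2\nu^3\le8^{-D'}$.

A rejection requires at least one fault. Since $D'\ge3\ell-3$, its probability is at most
$$N\nu\le8^{-(\ell+2)}/N.$$
Let $W$ count the measurements in rejected attempts that began with $\omega\in I$. An attempt uses $\ell+2$ measurements, so it multiplies the conditional expectation of $8^W$ by at most $1+1/N$. Hence $\mathbb E\,8^W\le3$.

Apart from rejections, completing the current stage takes at most $n-D'+2s\le N-D'$ measurements from the start. Running out of measurements in this stage with $\omega\in I$ therefore forces $W>D'$. This has probability at most $3\cdot8^{-D'}$.

The intervals are nested, so either kind of failure leaves an error of at most $7\cdot2^{D-n}$. Using $D'\ge3D/4-1$ and the fact that the stages have distinct values of $D$,
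$$r\le49\cdot4^{-n}\Big(1+4\sum_{\rm stages}4^D8^{-D'}\Big)\le49\cdot4^{-n}\Big(1+32\sum_{D\ge1}2^{-D/4}\Big)=O(N^{10}/\Lambda^2).$$
This completes the proof of Theorem 4. ∎

## Appendix D: Reaching the $T_2$ Floor

Let $\kappa_0=2$ in the Ramsey case and $\kappa_0=1$ in the pulsed case. Theorem 4 gives Theorem 5 for $\kappa\le\kappa_0$, and (3) gives the lower bound for $\kappa>\kappa_0$.

For the remaining upper bound, spend $\lceil\kappa_0\log_2T_2\rceil$ measurements to obtain an estimate $\omega_0\in[0,1]$ with Bayes risk $O(N^{10}/T_2^2)$. At least $\gamma N$ measurements remain, for some $\gamma=\gamma(\kappa)>0$. All of them will be Ramsey experiments. Put
$$e=|\omega-\omega_0|,\qquad x=e+1/T_2,\qquad\text{so that}\quad\mathbb Ex^2=O(N^{10}/T_2^2).$$

**Finding the scale of the error.** Let $n=\lfloor\log_2T_2\rfloor$. At each level $j=0,s,2s,\ldots\le n$, perform three experiments with independent times $t$ uniform on $[0,2^j]$ and $\phi=\omega_0t$. Choose the constant integer $s$ so that this costs at most $\gamma N/3$ measurements. An *alarm* occurs at level $j$ if all three outcomes are $1$. Let $j_*$ be the least level with an alarm, or $n$ if there is none.

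Given $\omega$ and $\omega_0$, outcome $1$ has probability at most $2^jx$. Hence
$$\mathbb E[4^{-j_*}\mid\omega,\omega_0]\le4^{-n}+\sum_j4^{-j}\min(1,8^jx^3)=O(x^2). \tag{11}$$

If $2^je\ge4$, the average of $\exp(-t/T_2)\cos(et)$ over $t$ is at most $2/(2^je)\le1/2$. An alarm at such a level has probability at least $1/64$.

Choose $K=O(\log N)$ with $(63/64)^K\le N^{-11}$, and set
$$G=4\cdot2^{s(K+1)}=N^{O(1)},\qquad w=G\,2^{-j_*}.$$
If $e>w$, then the first $K$ tested levels with $2^je\ge4$ all lie below $j_*$ and gave no alarm. Therefore
$$\Pr(e>w\mid\omega,\omega_0)\le N^{-11}. \tag{12}$$

**Refining the estimate.** Start with $I=[\omega_0-w,\omega_0+w]$. While $|I|>1/T_2$, let $\mu$ be its midpoint and $t=1/|I|$, and take $O(\log N)$ samples with
$$\Pr(0|\omega)=\tfrac12\left[1+\exp(-t/T_2)\sin(t(\omega-\mu))\right]. \tag{13}$$
Discard the outer quarter of $I$ on the side that the majority disfavors.

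If $\omega$ lies in an outer quarter, then $\frac14\le t|\omega-\mu|\le\frac12$, so the bias of (13) is bounded below by a constant. Allow at most $L=O(\log N)$ rounds, where $(3/4)^L\le1/(GN^6)$. By (10), the number of samples can be chosen so that an $\omega$ initially in $I$ is ever discarded with probability at most $1/(G^2N^{11})$. These rounds cost $O(\log^2N)$ measurements.

If $|I|\le1/T_2$ is reached, take $\lceil\gamma N/3\rceil$ further samples of (13) with $t=T_2$. On $I$ this likelihood is increasing, with slope at least a constant times $T_2$. Invert the sample frequency and clip the result to $I$. When $\omega\in I$, the mean squared error is $O(1/(NT_2^2))$. If that length is not reached, return the midpoint of $I$.

**The risk.** The output always lies within $w$ of $\omega_0$. Besides the final sampling error, there are three contributions.

- If $e>w$, the error is at most $2e$. By (12), this contributes at most $4N^{-11}\mathbb Ex^2$.
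- If $\omega$ is discarded, the error is at most $2w$. By (11), this contributes $O(N^{-11}\mathbb Ex^2)$.
- If $\omega$ survives all $L$ rounds and $|I|>1/T_2$ still holds, the error is at most $2w/(GN^6)$. By (11), this contributes $O(N^{-12}\mathbb Ex^2)$.

The total is $O(1/(NT_2^2))$, which proves Theorem 5. ∎

## References

[1] A. Sergeevich, A. Chandran, J. Combes, S. D. Bartlett and H. M. Wiseman, Phys. Rev. A **84**, 052315 (2011).

[2] C. Ferrie, C. E. Granade and D. G. Cory, arXiv:1110.3067.

[3] A. Yu. Kitaev, arXiv:quant-ph/9511026.

[4] R. B. Griffiths and C.-S. Niu, Phys. Rev. Lett. **76**, 3228 (1996).

[5] K. M. Svore, M. B. Hastings and M. Freedman, arXiv:1304.0741.

[6] E. van den Berg, arXiv:1902.11168.

[7] D. W. Berry, B. L. Higgins, S. D. Bartlett, M. W. Mitchell, G. J. Pryde and H. M. Wiseman, Phys. Rev. A **80**, 052114 (2009).

[8] B. L. Higgins, D. W. Berry, S. D. Bartlett, H. M. Wiseman and G. J. Pryde, Nature **450**, 393 (2007).

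[9] A. Luis and J. Peřina, Phys. Rev. A **54**, 4564 (1996).

[10] P. Najafi, P. C. S. Costa and D. W. Berry, arXiv:2303.12503.

[11] G. H. Low, T. J. Yoder and I. L. Chuang, Phys. Rev. X **6**, 041067 (2016).

[12] J. M. Martyn, Z. M. Rossi, A. K. Tan and I. L. Chuang, PRX Quantum **2**, 040203 (2021); P. Rall, Quantum **5**, 566 (2021).

[13] Z. Jia, S. Liu and Y. Dong, arXiv:2604.01205.

[14] I. Daubechies, Commun. Pure Appl. Math. **41**, 909 (1988).

[15] P. P. Vaidyanathan and P.-Q. Hoang, IEEE Trans. Acoust. Speech Signal Process. **36**, 81 (1988).

[16] T. Eirola, SIAM J. Math. Anal. **23**, 1015 (1992); L. F. Villemoes, SIAM J. Math. Anal. **23**, 1519 (1992).

[17] J. B. Garnett, *Bounded Analytic Functions* (Academic Press, 1981), Ch. II.

[18] R. D. Gill and B. Y. Levit, Bernoulli **1**, 59 (1995).

[19] J. Haah, Quantum **3**, 190 (2019).

[20] U. Feige, P. Raghavan, D. Peleg and E. Upfal, SIAM J. Comput. **23**, 1001 (1994).
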